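# Blake–Zisserman Estimation: The Complexity of Scanning All Parameters

Claude

*Autonomous unpublished manuscript*

**Keywords and Phrases:** Blake–Zisserman functional, complexity penalty, segmentation, time series, regularisation path, parametric optimisation, smoothed analysis

**Mathematical Subject Classification:** 62G08, 68Q17, 68Q25, 90C31, 90C39

**Abstract**

We determine how many segmentations are needed to minimise the Blake–Zisserman functional simultaneously in its jump penalty $\gamma$ and its smoothness parameter $\tau$. For time series of length $n$ the worst case is $n^{\Theta(\log n)}$, even if $\gamma$ is fixed and $\tau$ is confined to an arbitrarily short interval. Under the Exponential Time Hypothesis, it takes quasi-polynomial time just to decide whether one given break persists over an interval of $\tau$. Gaussian noise removes the obstruction. For a bounded signal, a fixed noise level and a fixed upper bound on $\tau$, the expected number of segmentations is $\Theta(n^2)$. This holds on every connected graph of bounded degree, and hence for images. For such noisy time series, $O(n^3\log n)$ segmentations suffice on average for all $\gamma$ and all $\tau$, and an exact algorithm finds them in a polynomial expected number of arithmetic and root-finding operations.

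## 1 Introduction

This paper is about the price of a second parameter in complexity penalised estimation. The standard example is the functional of A. Blake and A. Zisserman (1987),

$$BZ_{\gamma,\tau}(x,y)=\sum_{i=1}^{n-1}\min\{\tau^2(x_{i+1}-x_i)^2,\gamma\}+\sum_{i=1}^n(y_i-x_i)^2 . \tag{1}$$

A minimiser $x$ is a piecewise smooth representation of the data $y$. Each break costs $\gamma>0$, and $\tau>0$ sets the scale of smoothing between breaks. The limit $\tau\to\infty$ is the Potts functional. Neither parameter is known in practice, so one would like to have minimisers for all of them.

For $\gamma$ this is possible. If $\tau$ is fixed, at most $n$ segmentations cover the whole $\gamma$-axis, and F. Friedrich et al. (2005) compute them in cubic time. Their programme is optimisation in all parameters at once. For (1), however, they point out that the nonlinear dependence on $\tau^2$ makes a joint scan harder, and they keep $\tau$ constant.

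To our knowledge the joint problem has remained open. Continuity of minimisers in $(\gamma,\tau)$ is treated by A. Kempe et al. (2005). M. Storath et al. (2019) solve single instances in quadratic time. K. Haynes et al. (2017) and S. Volz et al. (2023) scan a penalty which enters linearly. In a related spline model, M. Storath and A. Weinmann (2024) select two parameters by solving many single instances. None of these works bounds the number of segmentations met when both parameters vary.

Let $\mathcal N(y)$ be the least number of segmentations which include an optimal one for every $(\gamma,\tau)$. We prove the following.

1. The maximum of $\mathcal N(y)$ over time series of length $n$ is $n^{\Theta(\log n)}$ (Theorems 1 and 3). Hence no algorithm lists the segmentations in polynomial time.
2. Implicit representations do not help. Deciding whether a break persists over an interval of $\tau$ takes time $B^{O(\log B)}$ for inputs of $B$ bits, and time $B^{o(\log B)}$ is impossible under the Exponential Time Hypothesis (Theorem 4).
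3. Let $y=f+\sigma Z$ with $\|f\|_\infty\le1$, fixed $\sigma>0$ and standard Gaussian $Z$. Then $\mathbb E\,\mathcal N(y)=O(n^3\log n)$. If $\tau$ is bounded above by a constant, the exact order is $n^2$, also on every connected graph of bounded degree (Theorems 5 and 6).
4. One law joins the two regimes. For time series, uniformly in $n\ge2$ and $0<\sigma\le 1$,
$$\log\sup_{\|f\|_\infty\le1}\mathbb E\,\mathcal N(f+\sigma Z)\ \asymp\ \min\{(\log n)^2,\ \log(n/\sigma)\}. \tag{2}$$

The order $n^{\Theta(\log n)}$ is known for shortest paths whose edge weights depend affinely on a parameter. The upper bound is due to D. Gusfield (1980), whose halving argument we adapt. Lower bounds were given by P. Carstensen (1983), by K. Mulmuley and P. Shah (2001), and for planar graphs by K. Gajjar and J. Radhakrishnan (2019). There the graph and all weights can be chosen freely. Likewise, the exponentially long lasso paths of J. Mairal and B. Yu (2012) rely on a free design matrix. In (1) only the $n$ observations can be chosen. Our main construction shows that this is enough: small perturbations of a regular staircase simulate every parametric lattice path problem.

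The bounds under noise are a smoothed analysis in the sense of D. Spielman and S.-H. Teng (2004). Polynomial bounds of this kind were proved for parametric shortest paths by E. Nikolova et al. (2006), and for the lasso with a perturbed design by Y. Li and Y. Singer (2018). We use the identity of C. Stein (1981). Discontinuities of an estimator are known to contribute to its degrees of freedom, see R. J. Tibshirani (2015) and F. Mikkelsen and N. Hansen (2018). We read this in the opposite direction, and bound the number of discontinuities by the degrees of freedom.

The paper is organised as follows. Section 2 fixes notation, and Section 3 gives the algorithm and the worst-case upper bound. Section 4 contains the simulation of lattice paths, from which Section 5 derives the lower bounds. Section 6 treats noisy data.

## 2 Formulation of the Problem

We work on a simple graph with $n$ vertices, edge set $E$ and degrees at most $\Delta$. For an edge $e$, oriented arbitrarily, $\nabla_ex=\langle a_e,x\rangle$ is the difference of $x$ along $e$. The first sum in (1) then runs over $E$. *Time series* correspond to the path, whose edge $\{j,j+1\}$ we call $j$. Sections 3 to 5 concern time series only.

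Put $\lambda=\tau^{-2}$. For a *break set* $J\subset E$ let

$$D_J(\lambda)=\min_x\Big(\|y-x\|^2+\lambda^{-1}\sum_{e\notin J}(\nabla_ex)^2\Big). \tag{3}$$

The minimum is attained at $x_J=S_Jy$, where $S_J=(\mathrm{Id}+\lambda^{-1}\sum_{e\notin J}a_ea_e^\top)^{-1}$, and $D_J=\langle y,(\mathrm{Id}-S_J)y\rangle$. We call $J$ *optimal* at $(\gamma,\lambda)$ if it minimises $\gamma|J|+D_J(\lambda)$. The minimisers of (1) are exactly the signals $x_J$ with optimal $J$.

A *phase diagram* is a subdivision of the parameter quadrant into regions, each labelled by a break set which is optimal throughout it. Thus $\mathcal N(y)$ is the least possible number of labels. We write $\mathcal N_T(y)$ if only $\tau\le T$ has to be covered.

A break set is *$k$-optimal* if it attains

$$b^k(\lambda)=\min\{D_J(\lambda):|J|=k\}.$$

The function $b^k$ is piecewise rational. A point where it passes from one rational function to a different one is a *switch*. Every optimal set is $k$-optimal for some $k$, and can be replaced by any other $k$-optimal set. Therefore

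$$\mathcal N(y)\le\sum_{k=0}^{|E|}\big(1+\text{number of switches of }b^k\big). \tag{4}$$

The same holds for $\mathcal N_T$, with the switches in $\lambda>T^{-2}$.

We shall also use the dual form of (3). Let $z=\nabla y$ and $M=\nabla\nabla^\top+\lambda\,\mathrm{Id}$. Let $G_J$ be the inverse of the principal submatrix of $M$ indexed by $E\setminus J$, extended by zeros, and let $u_J=G_Jz$. The Woodbury identity gives

$$D_J=\langle z,G_Jz\rangle=\max\{2\langle z,u\rangle-\langle u,Mu\rangle:\ u=0\text{ on }J\}, \tag{5}$$

$$y-x_J=\nabla^\top u_J,\qquad \nabla_ex_J=\lambda u_J(e)\ \ (e\notin J),\qquad \partial_\lambda D_J=-\|u_J\|^2. \tag{6}$$

Adding a break $e\notin J$ is a rank-one update of $G_J$. With $u=u_J$ and $G=G_J$,

$$D_{J\cup e}=D_J-\frac{u_e^2}{G_{ee}},\qquad u_{J\cup e}=u-\frac{u_e}{G_{ee}}G_{\cdot e},\qquad \nabla_ex_{J\cup e}=\frac{u_e}{G_{ee}}. \tag{7}$$

For time series, $\nabla\nabla^\top$ is the tridiagonal matrix $L$ with entries $-1,2,-1$. Its least eigenvalue is at least $4/n^2$. Hence $\|G_J\|\le n^2/4$, and (5) extends to the Potts case $\lambda=0$. Each $D_J$ is a quotient of polynomials in $\lambda$ of degree less than $n$.

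## 3 A Scanning Algorithm

For a discrete interval $I$, let $b_I^k$ be the function $b^k$ for the data $(y_i)_{i\in I}$. The Bellman recursion

$$b^k_{[1,r]}=\min_{k\le l<r}\big(b^{k-1}_{[1,l]}+b^0_{[l+1,r]}\big),\qquad 1\le k<r\le n, \tag{8}$$

is an identity between functions of $\lambda$, and we execute it as such. A function is stored as a list of $\lambda$-intervals, each with a break set which realises it.

**Algorithm 1:** Scanning $\gamma$ and $\tau$

```
input : time series y
output: phase diagram
begin
    for r ← 1 to n do
        list(r,0) ← the interval (0,∞) with the empty break set;
        for k ← 1 to r−1 do
            overlay list(l,k−1) for k ≤ l < r;
            cut each interval at the zeros of the nonzero differences
                of candidates in (8);
            keep a best candidate on each part;
            list(r,k) ← the result, adjacent equal functions merged;
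        end
    end
    overlay list(n,k) for 0 ≤ k < n;
    cut at the isolated λ where three points (k, b^k(λ)) are collinear;
    on each part compute the lower convex hull of these points;
end
```

On each final part, the hull has a fixed set of vertices. The break set of a vertex is optimal when $-\gamma$ lies between the slopes of the adjacent hull edges. This is a phase diagram.

An *operation* is an arithmetic operation, a comparison, or the determination of the real zeros of a polynomial of degree at most $3n$. Let $W(y)$ be the total number of pieces of the functions $b^k_{[1,r]}$.

**Theorem 1** *For every time series, Algorithm 1 computes a phase diagram in $n^{O(1)}W(y)$ operations, and*

$$\mathcal N(y)\le W(y)\le n^{O(\log n)}.$$

*For rational data, the bit complexity is $W(y)$ times a polynomial in the input length.*

**Proof.** Each overlay has at most $W(y)$ intervals, and the work on one interval is polynomial in $n$. All functions can be recomputed from the stored break sets, and each cut point is a zero of a polynomial formed from at most three functions $D_J$. For rational data, these are algebraic numbers of polynomial size, which can be isolated and compared in polynomial time. The inequality $\mathcal N\le W$ follows from (4).

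Let $s(r)$ be the least number with the following property: for every series of length at most $r$, the $\lambda$-axis can be cut into at most $s(r)$ intervals on which no $b_I^k$ switches. Clearly $s(1)=1$.

For even $r$, halve the series and overlay the subdivisions for the halves. Suppose that $I$ meets both halves. Classify the segmentations of $I$ by the segment containing the last point of the left half, and by the number of breaks to its left. What remains on either side of this segment lies in one half. So, on each interval of the overlay, $b_I^k$ is a minimum of at most $r^3$ functions $D_J$. Two different such functions agree in at most $2r$ points, and there are at most $r^3$ pairs $(I,k)$. Hence

$$s(r)\le2(1+r^{10})\,s(r/2).$$

This gives $s(n)\le n^{O(\log n)}$, and $W\le n^2s(n)$. □

## 4 Lattice Paths and Staircases

A *lattice problem* of order $N$ with bound $U$ consists of an integer $0\le h\le N$ and of weights

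$$c_t(q,e;\nu),\qquad 1\le t\le N,\quad e\in\{0,1\},\quad 0\le q\le N-e .$$

The weights are affine in a parameter $\nu\in[0,U]$, with integer coefficients of modulus at most $U$. A *path* is a vector $\xi\in\{0,1\}^N$ with sum $h$. It has heights $h_t=\xi_1+\dots+\xi_t$ and cost

$$C(\xi,\nu)=\sum_{t=1}^Nc_t(h_{t-1},\xi_t;\nu).$$

We first build a problem whose cheapest path spells out the digits of $\nu$. The recursion over digits follows Carstensen and Mulmuley–Shah. The device of adding a quantity to a register and removing it later is in the spirit of M. Ben-Or and R. Cleve (1992). Our weights have $O(\log^2N)$ bits, against $O(\log^3N)$ in Mulmuley–Shah and Gajjar–Radhakrishnan. This saving is needed for (2).

**Lemma 1** *Let $m\ge1$ and $R=2^m$. One can construct in time $2^{O(m)}$ a lattice problem of order at most $2\cdot4^m$ with bound $U=2^{O(m^2)}$, together with distinct steps $t(i,r)$, $1\le i\le m$, $1\le r<R$, such that the following holds. For each $(r_1,\dots,r_m)\in\{0,\dots,R-1\}^m$ there is an integer $\nu\in[0,U]$ at which every cheapest path satisfies*

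$$\xi_{t(i,r)}=1\iff r\le r_i .$$

**Proof.** Consider a machine with input $\nu$ and one register $p$, initially zero. A *test* $(a,s,c)$ evaluates $v=p+a+s\nu$. If $v<0$, the test *fires* and adds $c$ to $p$. Suppose that a fixed sequence of $N_0$ tests is run, and that

$$|v|>N_0|c|\quad\text{at every test.} \tag{9}$$

Number the tests backwards, $t=N_0,\dots,1$, and define

$$c_t(q,e;\nu)=e\,(a_t+s_t\nu+c_tq),$$

where $(a_t,s_t,c_t)$ is test $t$. Append $N_0$ steps of weight zero and put $h=N_0$, so that $\xi_1,\dots,\xi_{N_0}$ are unconstrained.

Let $p_t$ be the register before test $t$. We claim that the least cost of the steps after $t$, starting from height $q\le t$, is $p_tq$ plus a term independent of $q$. This is clear for $t=N_0$. If it holds for $t$, then taking $\xi_t=1$ instead of $0$ at height $q$ changes the cost by $v_t+c_tq$. By (9), this has the sign of $v_t$. So the unique best choice is $\xi_t=1$ exactly if the test fires, whatever $q$ is, and the claim follows for $t-1$. Hence cheapest paths record which tests fire.

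It remains to write the tests. Put

$$N_0=(R-1)(2^m-1),\qquad \Gamma=8(R+N_0+1),\qquad K_i=\Gamma^{m-i},\qquad w_i=4(2R)^{m-i}.$$

Given the digits, let $\nu_i=\sum_{j\le i}r_jw_j$ and $\nu=\nu_m$. Then $0\le\nu-\nu_i<w_i/2$ for $0\le i\le m$.

**Procedure** `Add`$(i,s,\kappa)$

```
begin
    if i > 0 then
        K ← K_{i−1}/2;
        Add(i−1, s, K);
        for r ← 1 to R−1 do test( K(r−1/4)w_i, −(s+K), κ w_i );
        Add(i−1, s+K, κ−K);
    end
end
```

The call `Add`$(m,0,1)$ produces $N_0$ tests, which do not depend on $\nu$ and have integer coefficients of modulus $2^{O(m^2)}$.

We prove the following by induction on $i$. *If $|\kappa|\le K_i$, and $|p-s\nu|\le K_iw_i$ on entry, then the call increases $p$ by $\kappa\nu_i$, all its tests satisfy (9), and test $r$ in a loop of level $j\le i$ fires exactly if $r\le r_j$.*

The case $i=0$ is trivial. For $i\ge1$, the hypothesis applies to the first recursive call. During and after the loop we therefore have

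$$p=s\nu+K\nu_{i-1}+\epsilon,\qquad|\epsilon|\le RK_iw_i .$$

Test $r$ evaluates

$$v=K\big((r-\tfrac14)w_i-(\nu-\nu_{i-1})\big)+\epsilon .$$

Since $r_iw_i\le\nu-\nu_{i-1}<(r_i+\frac12)w_i$, the first term is at most $-Kw_i/4$ for $r\le r_i$, and at least $Kw_i/4$ for $r>r_i$. As $K/4=(R+N_0+1)K_i$, the tests fire as claimed and (9) holds.

Before the second recursive call,

$$|p-(s+K)\nu|\le Kw_{i-1}/2+RK_iw_i\le K_{i-1}w_{i-1},\qquad|\kappa-K|\le K_{i-1}.$$

So the hypothesis applies again. The total increase is $K\nu_{i-1}+\kappa r_iw_i+(\kappa-K)\nu_{i-1}=\kappa\nu_i$.

Finally, let $t(i,r)$ be test $r$ in one fixed loop of level $i$. □

We now realise an arbitrary lattice problem by data. The idea is to cut the staircase $0,0,1,1,2,2,\dots$ into segments of two nearly equal lengths. All orderings of these segments cost the same, for *every* $\lambda$. A small perturbation of the data decides between them, and the two points on each stair let us prescribe intercepts and slopes separately.

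**Theorem 2** *Fix rationals $0\le\lambda_0<\lambda_1$. Let a lattice problem of order $N\ge2$ with bound $U$ be given, and let $n\ge22N^2$. Put $\ell=10N$ and*

$$J(\xi)=\{2(t\ell+h_t):1\le t\le N\}.$$

*In time polynomial in $n$ and $\log U$ one can compute rational $y\in[-1,1]^n$ and rational $\gamma,\delta,\eta>0$ with the following properties.*

*(i) The equation $(2+\lambda(\nu))^{-1}=(2+\lambda_0)^{-1}-\delta(\nu+1)$ defines an increasing map $\lambda:[0,U]\to(\lambda_0,\lambda_1)$.*

*(ii) If $\nu\in[0,U]$ and $\|y'-y\|\le\eta$, then every optimal break set for $y'$ at $(\gamma,\lambda(\nu))$ equals $J(\xi)$ for a path with $C(\xi,\nu)\le\min C(\cdot,\nu)+\frac12$.*

*(iii) If $\lambda_0=0$ and $\lambda_1=1$, then $\eta\ge(nU)^{-c}$ with an absolute constant $c$.*

**Proof.** Let $n'=N\ell+h$. We first construct a series of length $2n'<n$. The sets $J(\xi)\setminus\{2n'\}$ will be called *standard*. The letter $P$ denotes fixed polynomials in $n$ and $U$, which may depend on $\lambda_0,\lambda_1$ and change from line to line.

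*Step 1: Elimination of the odd edges.* Put $\mu=2+\lambda$ and $\lambda'=\mu^2-4$. Let $J=2J'$ consist of even edges. In (5), maximising over an odd coordinate $u_i$ contributes $(z_i+u_{i-1}+u_{i+1})^2/\mu$, where $u_0=u_{2n'}=0$. Maximising over the even coordinates then gives

$$D_J=\mu^{-1}\sum_{i\text{ odd}}z_i^2+\mu\langle\tilde z,G'_{J'}\tilde z\rangle,\qquad \tilde z_j=z_{2j}+\frac{z_{2j-1}+z_{2j+1}}{\mu}. \tag{10}$$

Here $G'$ and $M'=L+\lambda'\mathrm{Id}$ belong to a series of length $n'$ with parameter $\lambda'$.

The staircase has differences $z_j^\circ=1$ for even $j$ and $z_j^\circ=0$ for odd $j$, so that $\tilde z=\mathbf 1$. On a reduced segment of length $r$, the dual vector solves

$$(2+\lambda')v_i-v_{i-1}-v_{i+1}=1,\qquad v_0=v_r=0 .$$

Put $d(r)=\sum_iv_i$ and $\kappa(r)=\frac12+v_1=\frac12+v_{r-1}$. For $\lambda'=0$ one finds $\kappa(r)=r/2$ and $d(r)=(r^3-r)/12$. For $\lambda'=2\cosh\theta-2>0$ one finds

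$$\kappa(r)=\frac{\tanh(\theta r/2)}{2\tanh(\theta/2)},\qquad d(r)=\frac{r-2\kappa(r)}{\lambda'} .$$

In both cases $d$ is strictly convex, and $\kappa$ is increasing and concave with $\kappa(0)=0$ and $\kappa(1)=\frac12$.

*Step 2: The staircase at $\lambda_0$.* We choose $\gamma$ and $\beta>0$ such that the standard sets are optimal and all others lose by at least $\beta$.

Suppose that $J$ contains an odd $j$. Let $a<j<b$ be its neighbours in $J\cup\{0,2n'\}$, and let $u$ and $G$ belong to $J\setminus j$. On $[a,b]$ we have $G_{ii}=\varphi_i\psi_i$. Here $\varphi,\psi\ge0$ solve $\varphi_{i-1}+\varphi_{i+1}=\mu\varphi_i$, the function $\varphi$ increases strictly from $\varphi_a=0$, and $\psi$ decreases strictly to $\psi_b=0$. For $g_i=G_{ii}^{1/2}$, the Cauchy–Schwarz inequality gives

$$g_{j-1}+g_{j+1}<\mu g_j,\qquad\text{whereas}\qquad u_{j-1}+u_{j+1}=\mu u_j$$

because $z_j^\circ=0$. Hence either $u_j=0$, or $|u_i|>g_i|u_j|/g_j$ for some $i=j\pm1$, which then differs from $a$ and $b$. By (7), either deleting $j$ saves $\gamma$, or moving it to $i$ strictly lowers $D_J$.

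Now let $J$ be even, with $k$ reduced segments of lengths $r_1,\dots,r_k$. Then $D_J=\mu\sum_i d(r_i)$. If two lengths differ by at least two, moving one unit from the longer to the shorter strictly lowers $D_J$. Otherwise $D_J=F(k):=\mu k\,\bar d(n'/k)$, where $\bar d$ interpolates $d$ linearly between integers.

The function $F$ is convex. It is nonincreasing, since additional breaks do not increase $D_J$. The kink of $\bar d$ at $\ell$ lies strictly between $n'/(N+1)$ and $n'/(N-1)$. Therefore

$$\gamma:=\tfrac12\big(F(N-1)-F(N+1)\big)\ \ge\ \beta_0:=\tfrac12\big(F(N-1)-2F(N)+F(N+1)\big)>0 .$$

For $k\ne N$, the number $\gamma k+F(k)$ exceeds its value at $N$ by at least $\beta_0$. The even sets with $N$ segments whose reduced lengths differ by at most one are exactly the standard sets.

Thus every nonstandard set can be improved. Each improvement above is bounded below by a positive half-integer combination of at most six costs of single segments. By Cramer's rule, these costs are rationals with denominators at most $Q=2^{O(n)}$. For $\lambda_0=0$ we may take $Q=n$, since the matrix $L$ of size $r$ has determinant $r+1$. So $\beta=1/(2Q^6)$ will do.

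*Step 3: Realising weights.* Let $v_\xi$ be the reduced dual vector of the staircase at $\lambda_0$ for the standard set of $\xi$. Let $c$ be any rational step weights of modulus at most $U$. We construct $\zeta$ with $\|\zeta\|_\infty\le P$ such that

$$\langle v_\xi,\zeta\rangle=\sum_{t=1}^Nc_t(h_{t-1},\xi_t)+\text{const}\quad\text{for all paths }\xi. \tag{11}$$

The steps between two consecutive layers form a zigzag with $2N+1$ edges. Working along it, we can solve $\alpha_t(q)+\alpha_t'(q+e)=c_t(q,e)$ linearly in $c$, with values of modulus at most $(2N+1)\|c\|_\infty$. Put $(\Pi c)(t,q)=\alpha'_t(q)+\alpha_{t+1}(q)$. Then $\|\Pi\|_\infty\le5N$ and

$$\sum_{t=1}^Nc_t(h_{t-1},\xi_t)=\sum_{t=1}^{N-1}(\Pi c)(t,h_t)+\text{const}.$$

Let $g$ have values $g(t,q)$ at the distinct positions $t\ell+q$, where $1\le t<N$ and $0\le q\le N$, and let it vanish elsewhere. The vector $M'v_\xi$ equals $1$ off the breaks, and $1-\kappa(\ell+\xi_t)-\kappa(\ell+\xi_{t+1})$ at break $t$. Consequently

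$$\langle v_\xi,-M'g\rangle=2\kappa(\ell)\Big(\sum_{t=1}^{N-1}g(t,h_t)+\omega\sum_{t=1}^N(Hg)_t(h_{t-1},\xi_t)\Big)+\text{const}.$$

Here $\omega=\kappa(\ell+1)/\kappa(\ell)-1\in[0,1/\ell]$, and

$$(Hg)_t(q,e)=\tfrac e2\big(g(t-1,q)+g(t,q+e)\big),\qquad g(0,\cdot)=g(N,\cdot)=0 .$$

Since $\|\omega\Pi H\|_\infty\le\frac12$, the system $(\mathrm{Id}+\omega\Pi H)g=\Pi c/(2\kappa(\ell))$ has a rational solution with $\|g\|_\infty\le10NU$. The vector $\zeta=-M'g$ satisfies (11).

Let $\zeta^0$ and $\zeta^1$ be the vectors obtained for the intercepts and the slopes of the lattice problem.

*Step 4: The perturbation.* Write $\mu(\nu)=2+\lambda(\nu)$. Define the data by $y_1=0$, $z_1=0$ and

$$z_{2j-1}+z_{2j+1}=-\delta\zeta^1_j,\qquad z_{2j}=1+\delta^2\zeta_j^0+\delta\zeta^1_j/\mu(0).$$

At $\lambda(\nu)$ we then have, exactly,

$$\tilde z=\mathbf 1+\delta^2(\zeta^0+\nu\zeta^1).$$

For $\delta\le1/P$, both $\|z-z^\circ\|$ and $\lambda(\nu)-\lambda_0$ are at most $\delta P$. Since $\|G_J\|\le n^2/4$ and $\partial_\lambda G_J=-G_J^2$, all costs $D_J$ and all matrices $G'_{J'}$ differ by at most $\delta P$ from their values in Step 2.

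For a standard set, $\langle\mathbf 1,G'_{J'}\mathbf 1\rangle=(N-h)d(\ell)+hd(\ell+1)$. This does not depend on $\xi$, whatever $\lambda$ is. Expanding (10) and using (11), we obtain

$$D_J(\lambda(\nu))=A(\nu)+2\mu(\nu)\delta^2\big(C(\xi,\nu)+\epsilon\big),\qquad|\epsilon|\le\delta P,$$

with $A(\nu)$ independent of $\xi$.

Take $\delta=\beta/P$, so small that (i) holds, $|\epsilon|\le\frac18$, and nonstandard sets still lose by $\beta/2$. Changing the data by at most $\eta$ changes each $D_J$ by at most $2\|y\|\eta+\eta^2$. Take $\eta=\delta^2/P$, so small that this is at most $\min\{\beta/8,\delta^2/2\}$. Then optimal sets are standard, and their paths are cheapest up to $\frac12$.

*Step 5: Length and scale.* Append $n-2n'$ copies of $y_{2n'}+Y$. By (5), a set without the break $2n'$ has $D_J\ge z_{2n'}^2/(2+\lambda_1)$. For a suitable $Y\le P$, this exceeds the cost of breaking all edges, also for the perturbed data. So $2n'$ is always a break. Further breaks in the tail gain at most $\eta^2<\gamma$ and do not occur. This proves (ii).

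Finally, divide $y$ and $\eta$ by $\lceil\|y\|_\infty\rceil\le P$, and $\gamma$ by its square. For $\lambda_0=0$ we have $\beta=1/(2n^6)$, which gives (iii). □

## 5 Lower Bounds

The two constructions together show that the bound in Theorem 1 is attained, up to the constant in the exponent.

**Theorem 3** *Fix $\gamma>0$ and a nondegenerate interval of values of $\tau$. There are time series of every large length $n$ for which*

$$n^{(1/16-o(1))\log_2n}$$

*break sets are needed to provide an optimal one for this $\gamma$ and each $\tau$ in the interval. In particular, $\max_y\mathcal N(y)=n^{\Theta(\log n)}$.*

**Proof.** Take the largest $m$ with $88\cdot16^m\le n$. Apply Theorem 2 to the problem from Lemma 1, with $(\lambda_0,\lambda_1)$ inside the prescribed range. At an integer $\nu$ all path costs are integers, so optimal break sets come from cheapest paths. Hence no break set is optimal for two of the $2^{m^2}$ digit vectors. Multiplying $y$ by $a$ and $\gamma$ by $a^2$ preserves optimality, so $\gamma$ can be prescribed. □

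**Remark 1** For a fixed interval of $\tau$, the construction uses data with polynomially many digits. If $\tau$ may be large, then Theorem 2(iii) allows us to round them to $O(\log^2n)$ binary digits.

One might still hope to answer questions about the diagram without listing it. A basic question is whether a detected change point is insensitive to $\tau$.

> PERSISTENCE. Given a rational time series $y$, rationals $\gamma>0$ and $0<\lambda_-\le\lambda_+$, and an edge $j$, decide whether $j$ lies in every optimal break set for every $\lambda\in[\lambda_-,\lambda_+]$.

The Exponential Time Hypothesis (ETH) of R. Impagliazzo and R. Paturi (2001) implies that satisfiability of 3-CNF formulas in $v$ variables cannot be decided in time $2^{o(v)}$.

**Theorem 4** *PERSISTENCE can be decided in time $B^{O(\log B)}$, where $B$ is the input length. Under ETH it cannot be decided in time $B^{o(\log B)}$, even if $[\lambda_-,\lambda_+]$ is required to lie in a fixed nondegenerate interval.*

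**Proof.** Run Algorithm 1 on $y$ and on the reversed series. A segmentation without the break $j$ consists of a segment containing $j$ and $j+1$, a prefix and a suffix. So the least cost of such segmentations is a minimum of polynomially many sums of known functions. Comparing it with the overall minimum on an overlay of all lists proves the upper bound.

For the lower bound, take a 3-CNF formula $\phi$ in $m^2$ variables. Group them into $m$ blocks, and regard an assignment to a block as a digit in $\{0,\dots,R-1\}$, where $R=2^m$.

Treat the $\xi_{t(i,r)}$ from Lemma 1 as Boolean variables. Say that block $i$ *shows* $r$ if $\xi_{t(i,r)}=1$ and $\xi_{t(i,r+1)}=0$. The first condition is omitted for $r=0$, and the second for $r=R-1$. Under any assignment, every block shows at least one digit.

For each clause of $\phi$, and each choice of digits for its blocks which falsifies it, write a clause saying that not all these digits are shown. This gives a formula $\psi$ with $2^{O(m)}$ clauses of at most six literals. If $\phi$ is unsatisfiable, so is $\psi$. If $\phi$ is satisfiable, the cheapest paths at the corresponding integer $\nu^*$ satisfy $\psi$.

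Let $F(\nu)$ be the least cost in Lemma 1, and let $U_0$ be the bound there. For a literal $\alpha$, let $F_\alpha(\nu)$ be the least cost if paths falsifying $\alpha$ pay one extra unit. Then $e_\alpha=F_\alpha-F\in[0,1]$. With sums over the clauses $K$ and variables $v$ of $\psi$, put

$$X=\sum_KF+\sum_v(F_v+F_{\neg v}),\qquad Y=\sum_K\min_{\alpha\in K}F_\alpha+\sum_v(2F+1).$$

Then

$$Y-X=\sum_K\min_{\alpha\in K}e_\alpha+\sum_v(1-e_v-e_{\neg v}). \tag{12}$$

Fix any real $\nu\in[0,U_0]$ and a cheapest path. Its true literals have $e_\alpha=0$, so all terms in (12) are nonnegative. If $\phi$ is unsatisfiable, the path violates some clause. Let $\alpha$ attain the minimum for this clause. The clause contributes $e_\alpha$, and the variable of $\alpha$ contributes $1-e_\alpha$. Hence $Y\ge X+1$ on all of $[0,U_0]$. If $\phi$ is satisfiable, then at $\nu^*$ all false literals have $e_\alpha=1$ by integrality, and $Y=X$.

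Next we build a lattice problem with least cost $\min\{2X+1,2Y\}$. Allow forbidden steps for the moment. Sums are realised by concatenation. For a minimum, first append forced steps so that both problems have the same $N$ and $h$. Then allow only two routes:

- $N+1$ zeros, the first problem, $N+1$ ones;
- $N+1$ ones, the second problem, $N+1$ zeros.

These routes meet only at their endpoints. Minima are nested to depth at most four, so the final order is $2^{O(m)}$. Give forbidden steps a weight $2^{O(m^2)}$ so large that, for $\nu\le U_0$, any path using one loses by at least $1$. In the outermost minimum, let the route for $2X+1$ be the one with $\xi_1=0$.

Apply Theorem 2, and ask whether the break $2\ell$ persists on $[\lambda(0),\lambda(U_0)]$. We have $2\ell\in J(\xi)$ exactly if $\xi_1=0$. If $\phi$ is unsatisfiable, the first route wins by at least $1$ for all $\nu\le U_0$, and the break persists. Otherwise the second route wins by $1$ at $\nu^*$, and it does not.

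The instance is built in time $2^{O(m)}$. An algorithm with running time $B^{o(\log B)}$ would therefore decide $\phi$ in time $2^{o(m^2)}$. □

## 6 Noisy Data

We return to general graphs. Throughout this section,

$$y=f+\sigma Z,\qquad Z\text{ standard Gaussian in }\mathbb R^n,\qquad A=1+\frac{\|f\|}{\sigma\sqrt n}.$$

No smoothness or sparsity of $f$ is assumed. The first lemma reduces the counting of switches to a deterministic inequality.

**Lemma 2** *Fix $k$, an interval $\Lambda\subset(0,\infty)$ which is open on the left, and a continuous function $w>0$ on $\Lambda$. Suppose that, almost surely, any two different sets $J,J'$ which are $k$-optimal at the same $\lambda\in\Lambda$ satisfy*

$$x_J\ne x_{J'}\qquad\text{and}\qquad V:=|\partial_\lambda(D_J-D_{J'})|\le w(\lambda)\|x_J-x_{J'}\|^2. \tag{13}$$

*Then the expected number of switches of $b^k$ in $\Lambda$ is at most*

$$nA\int_\Lambda\frac{2\Delta}{\lambda+2\Delta}\,w(\lambda)\,d\lambda .$$

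**Proof.** By monotone convergence we may assume that $\Lambda$ is bounded and $w$ is bounded on it. Put $a=2\Delta/(\lambda+2\Delta)$. The eigenvalues of $\mathrm{Id}-S_J$ lie in $[0,a]$. Hence $\Phi_J=a\|y\|^2-D_J$ is convex in $y$, and its gradient $2(a-1)y+2x_J$ has norm at most $2a\|y\|$.

Let $\Phi=\max_{|J|=k}\Phi_J$. With unit vectors $e_i$, put

$$\Psi_\varepsilon(y,\lambda)=\varepsilon^{-2}\sum_{i=1}^n\big(\Phi(y+\varepsilon e_i)+\Phi(y-\varepsilon e_i)-2\Phi(y)\big).$$

Every summand is nonnegative. As $\varepsilon\to0$, the expectation $\mathbb E\Psi_\varepsilon$ converges, boundedly in $\lambda$, to the Laplacian of the smooth function $f\mapsto\mathbb E\Phi(f+\sigma Z)$. By Gaussian integration by parts, this Laplacian is

$$\sigma^{-1}\mathbb E\langle Z,\operatorname{grad}\Phi(y)\rangle\le2a\sigma^{-1}\sqrt n\,(\mathbb E\|y\|^2)^{1/2}\le2anA. \tag{14}$$

Now fix $y$ and a switch $\lambda^*\in\Lambda$. Let $J$ be $k$-optimal immediately to its left, and $J'$ immediately to its right. For $\lambda$ slightly below $\lambda^*$, bound $\Phi$ from below by the tangent plane of $\Phi_{J'}$ at one of the points $y\pm\varepsilon e_i$, and by that of $\Phi_J$ at the other. This shows that the $i$-th second difference is at least

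$$\big(2\varepsilon|x_{J',i}-x_{J,i}|-(D_{J'}-D_J)\big)_+ .$$

Substitute $\lambda=\lambda^*-\varepsilon\theta$ and apply Fatou's lemma. The integral of $w\Psi_\varepsilon$ over a left neighbourhood of $\lambda^*$ has lower limit at least

$$w(\lambda^*)\sum_i\int_0^\infty\big(2|x_{J',i}-x_{J,i}|-V\theta\big)_+d\theta=\frac{2w(\lambda^*)\|x_J-x_{J'}\|^2}{V}\ge2 .$$

Here everything is evaluated at $\lambda^*$, and the value is $+\infty$ if $V=0$.

There are finitely many switches, so the neighbourhoods can be taken disjoint. Thus twice their number is at most $\liminf_{\varepsilon\to0}\int_\Lambda w\Psi_\varepsilon\,d\lambda$. Take expectations, and use Fatou's lemma and (14). □

To verify (13), we show that competing solutions cannot be close. The reason is a gap between the differences on broken and on unbroken edges. For the penalised functional such a gap is due to M. Nikolova (2000). We need a version for a fixed number of breaks.

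**Lemma 3** *Suppose that $\nabla_ey\ne0$ for all $e$. Then (13) holds for all $k$ and $\lambda>0$ with*

$$w(\lambda)=64\Delta^2(\lambda+2\Delta)^2/\lambda^3 .$$

*For time series and $\lambda\le1$, it also holds with $w(\lambda)=400\,n\min\{n^2,1/\lambda\}$.*

**Proof.** Let $J$ be $k$-optimal with $0<k<|E|$, and write $x=x_J$. Let $\rho_J=\min_{e\in J}|\nabla_ex|$, attained at $e$, and let $e'\notin J$.

Exchange $e$ for $e'$ in the quadratic function in (3). Its value at $x$ grows by $(\rho_J^2-(\nabla_{e'}x)^2)/\lambda$, and its gradient at $x$ becomes

$$\frac2\lambda\big((\nabla_ex)\,a_e-(\nabla_{e'}x)\,a_{e'}\big).$$

The Gram matrix of $a_e,a_{e'}$ dominates the identity, so this gradient has squared norm at least $4\rho_J^2/\lambda^2$. The Hessian is at most $2(1+2\Delta/\lambda)\mathrm{Id}$. One gradient step therefore gains at least $\rho_J^2/(\lambda(\lambda+2\Delta))$. Since $J$ is $k$-optimal, we get $(\nabla_{e'}x)^2\le\rho_J^2(1-1/(\lambda+2\Delta))$, and hence

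$$|\nabla_{e'}x|\le\rho_J\Big(1-\frac1{2(\lambda+2\Delta)}\Big)\qquad\text{for all }e'\notin J. \tag{15}$$

In particular $\rho_J>0$. Otherwise (6) would give $x=y$ and $\nabla_ey=0$.

Let $J'\ne J$ be $k$-optimal too. Write $x'=x_{J'}$, $u=u_J$, $u'=u_{J'}$ and $d=|J'\setminus J|=|J\setminus J'|$. By symmetry, assume $\rho:=\rho_{J'}\ge\rho_J$. By (15), we have $|\nabla_e(x-x')|\ge\rho/(2(\lambda+2\Delta))$ on $J'\setminus J$. Since $\|\nabla\|^2\le2\Delta$,

$$\|x-x'\|^2\ge\frac{d\rho^2}{8\Delta(\lambda+2\Delta)^2}. \tag{16}$$

We turn to $V$. By (6) and (15), all entries of $u$ and $u'$ have modulus at most $\rho/\lambda$. Those of $y-x$ and $y-x'$ therefore have modulus at most $\Delta\rho/\lambda$. Subtracting the normal equations gives

$$x-x'=S_{J\cup J'}\Big(\sum_{e\in J\setminus J'}u'_ea_e-\sum_{e\in J'\setminus J}u_ea_e\Big).$$

The matrix $S_{J\cup J'}$, a resolvent of a graph Laplacian, is doubly stochastic. So $\|x-x'\|_1\le4d\rho/\lambda$. Now $D_J=\|y-x\|^2+\lambda\|u\|^2$ and $D_J=D_{J'}$. With (6) this yields

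$$\lambda V=\big|\|y-x\|^2-\|y-x'\|^2\big|\le\|x-x'\|_1\,\|2y-x-x'\|_\infty\le\frac{8\Delta d\rho^2}{\lambda^2}.$$

Together with (16), this proves the first assertion.

For time series, every vector $v$ on the edges satisfies $v_i^2\le\frac n4\langle v,Lv\rangle$ and $v_i^2\le\|v\|\langle v,Lv\rangle^{1/2}$. By (5), the diagonal entries of every matrix $G_{J}$ are thus at most $g=\min\{n/4,\,1/(2\sqrt\lambda)\}$. By positive semidefiniteness, so are the moduli of all entries.

Let $u^0$ and $G$ belong to $J\setminus e$, where $e$ attains $\rho_J$. By $k$-optimality, $e$ is a best edge to add to this set. So (7) gives

$$(u^0_i)^2\le G_{ii}\,(u_e^0)^2/G_{ee}=G_{ii}G_{ee}\,\rho_J^2\le g^2\rho^2 .$$

Again by (7), $\|u\|_\infty\le2g\rho$, and the same holds for $u'$. Hence

$$V\le\max\{\|u\|^2,\|u'\|^2\}\le n\rho^2\min\{n^2,1/\lambda\}.$$

For $\Delta=2$ and $\lambda\le1$, inequality (16) gives $\rho^2\le400\|x-x'\|^2$, which completes the proof. □

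**Theorem 5** *There is an absolute constant $C$ such that the following holds for all $f$ and $\sigma>0$.*

*(i) On every graph with degrees at most $\Delta$, we have $\mathbb E\,\mathcal N_T(y)\le C\Delta^5(1+T)^4A\,n^2$.*

*(ii) For time series of length $n\ge2$, we have $\mathbb E\,\mathcal N(y)\le CA\,n^3\log n$. Algorithm 1 computes a phase diagram for all $\gamma$ and $\tau$ in $A\,n^{O(1)}$ expected operations.*

**Proof.** Almost surely $\nabla_ey\ne0$ for all $e$. By Lemmas 2 and 3, the expected number of switches of $b^k$ in $\lambda>T^{-2}$ is at most

$$nA\int_{T^{-2}}^\infty\frac{128\Delta^3(\lambda+2\Delta)}{\lambda^3}\,d\lambda=128\Delta^3(T^2+\Delta T^4)\,nA .$$

Now (4) and $|E|\le\Delta n/2$ give (i).

For time series, the expected number of switches of $b^k$ in $(0,1]$ is at most

$$400\,n^2A\int_0^1\min\{n^2,1/\lambda\}\,d\lambda=400\,n^2A\,(1+2\ln n).$$

Adding the bound for $T=1$ and summing over $k$ gives the estimate for $\mathcal N$. Summing also over all prefixes of $y$ gives $\mathbb E\,W(y)=O(An^4\log n)$, and Theorem 1 applies. □

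The quadratic order in (i) cannot be lowered for any bounded signal.

**Theorem 6** *Fix $\Delta\ge2$, $T>0$ and $\sigma>0$. Then $\mathbb E\,\mathcal N_T(y)=\Theta(n^2)$, uniformly over all connected graphs with degrees at most $\Delta$ and all $f$ with $\|f\|_\infty\le1$.*

**Proof.** Only the lower bound remains, and we may assume that $n$ is large. Fix $T^{-2}<\lambda_1<\lambda_2$, and write $\mu=2+\lambda$. We compare two types of blocks, first as separate graphs.

Type I is an edge with difference $a$. It is broken when $\gamma$ is below the threshold $a^2/\mu$.

Type II is a path on three vertices with differences close to $(1,0)$. Let $\lambda\in[\lambda_1,\lambda_2]$, and let $\gamma$ range over a compact subset of $(0,\infty)$. If the differences are close enough, (5) shows that the second edge is never broken, and that the first is broken below a threshold close to $\mu/(\mu^2-1)$.

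Take $a$ close to a number $a_0$ whose square lies strictly between the values of $\mu^2/(\mu^2-1)$ at $\lambda_1$ and $\lambda_2$. With small tolerances, all thresholds of type II lie above all those of type I at $\lambda_1$, and below them at $\lambda_2$. In between, all thresholds stay in a fixed compact range of positive $\gamma$.

On an unbroken edge of an optimal solution, $|\nabla_ex|\le\sqrt{\gamma\lambda}$. By (6), this gives

$$|\nabla_ey|\le\sqrt{\gamma\lambda}+2\Delta\sqrt{\gamma/\lambda}\le H$$

with a constant $H$ on our parameter range. A block inside the graph therefore behaves like a separate graph if $|\nabla_ey|>H$ on all edges leaving it.

Choose at least $n/\Delta^7$ vertices at mutual distances at least $7$. Each is the end of an induced path on three vertices, and the balls of radius $3$ around them are disjoint. Assign half of them to each type. At each, an isolated block of the assigned type occurs with probability at least some $p(\Delta,T,\sigma)>0$, independently of the others. Let $X$ and $Y$ be the numbers of blocks obtained of types I and II. Almost surely, their thresholds are pairwise different rational functions of $\lambda$.

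Fix $1\le i<X$ and $1\le j<Y$. Let $\gamma(\lambda)$ be the mean of the $j$-th and $(j+1)$-st largest thresholds of type II. This continuous curve crosses all thresholds of type I, whose order does not depend on $\lambda$. On a nonempty open set it lies strictly between the $i$-th and $(i+1)$-st largest of them. Choose $\lambda$ there such that no two thresholds of type II coincide. Then every optimal set breaks exactly $i$ of the blocks of type I and $j$ of those of type II.

Hence $\mathcal N_T\ge(X-1)_+(Y-1)_+$. The variables $X$ and $Y$ are independent with expectations of order $n$, which proves the claim. □

We conclude with the law announced in the Introduction.

**Corollary 1** *For time series, (2) holds with absolute constants for all $n\ge2$ and $0<\sigma\le1$.*

**Proof.** The upper bound follows from Theorems 1 and 5, since $A\le1+1/\sigma$. Let $\Theta$ be the right-hand side of (2), with binary logarithms.

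As $\lambda\to\infty$, we have $\lambda D_J\to\sum_{e\notin J}z_e^2$. Almost surely the $z_e^2$ are positive and distinct. So, for large $\lambda$, each of the $n$ possible numbers of breaks is uniquely optimal for some $\gamma$. Hence $\mathcal N\ge n$. This settles the case $\Theta\le K\log n$ for any fixed $K$.

Otherwise $\log n>K$ and, if $K\ge2$, also $\log(1/\sigma)\ge\Theta/2$. Put $m=\lfloor\sqrt{\epsilon\Theta}\rfloor$. If $\epsilon$ is a small constant and $K$ is large in terms of $\epsilon$, then $m\ge2$ and $88\cdot16^m\le n$. Let $f$ be the series obtained from Lemma 1 and Theorem 2 with $\lambda_0=0$ and $\lambda_1=1$. Its radius $\eta$ satisfies

$$\log(2\sqrt n/\eta)=O(\log n+m^2)=O\big((1/K+\epsilon)\,\Theta\big).$$

For suitable $\epsilon$ and $K$ this is at most $\Theta/2$, so that $2\sigma\sqrt n\le\eta$. By Markov's inequality, $\|\sigma Z\|\le\eta$ with probability at least $3/4$. On this event $\mathcal N\ge2^{m^2}$, as in the proof of Theorem 3. Since $m^2\ge\epsilon\Theta/4$, the assertion follows. □

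**Remark 2** Two questions remain open. For bounded time series at a fixed noise level, with no upper bound on $\tau$, we have only located $\mathbb E\,\mathcal N$ between the orders $n^2$ and $n^3\log n$. For images, Theorems 5 and 6 give the size of the diagram for bounded $\tau$, but no efficient method to compute it.
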